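\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}_K}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\hm}{\hat{\mu}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Fix}{\mathrm{Fix}}

\begin{document}

\title{An Autonomous Flow for Mean-Field Spin Glasses\\ Started from Arbitrary Configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a fixed number of replicas of a spin-flip dynamics on $N$ sites. The connections are sub-Gaussian, have any degree of symmetry, and are otherwise independent. The flip rate is bounded, log-Lipschitz, and has a bounded second derivative in the field, as for Glauber dynamics at any positive temperature. To a configuration we attach the empirical measure of its spins, its fields and a sequence of iterated fields, all taken at one time. We prove that as $N\to\infty$ this measure follows a deterministic continuous semigroup, which solves a closed equation of McKean--Vlasov type. The approximation has exponentially small error probability. It holds simultaneously for all initial configurations, even those chosen with full knowledge of the connections, and on every time window of fixed length up to a time $e^{aN}$. For Glauber dynamics of the Sherrington--Kirkpatrick model we deduce that the expected time spent outside a given neighborhood of the fixed points, before such an exponential time, is bounded in $N$. This corrects and extends a theorem of MacLaurin, which was stated for the spins and fields alone, for starts independent of the connections, and up to a stopping time. We show that its PDE fails for fully asymmetric connections.
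\end{abstract}

\section{Introduction}

The large $N$ dynamics of a mean-field spin glass is well understood for a bounded time after a start that ignores the disorder. Most configurations of interest are not of this kind. A Gibbs sample, a ground state, and the configuration that the dynamics reaches after a long time are all strongly correlated with the connections. An autonomous description ought to apply to them too, since one should be able to restart it at any moment from whatever configuration is present. This paper constructs such a description.

The model has $M$ replicas $\sigma^1,\dots,\sigma^M\in\{-1,1\}^N$ that share a random matrix $W=N^{-1/2}(J^{jk})$. Spin $j$ of replica $p$ flips at rate $c(\sigma^{p,j},G^{p,j})$, where $G^p=W\sigma^p$. Glauber dynamics for the Sherrington--Kirkpatrick (SK) model corresponds to symmetric $W$ and
\begin{equation}\label{eq:glauber}
c(\alpha,g)=\big(1+e^{2\beta\alpha(g+h_0)}\big)^{-1}.
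\end{equation}
MacLaurin \cite{Mac} studied the \emph{double empirical measure} $N^{-1}\sum_j\delta_{(\sigma^j,G^j)}$. Theorem 2.1 of that paper states that this measure follows an autonomous PDE. It assumes Gaussian connections and an initial condition independent of them, and it stops when the overlap matrix of the replicas comes close to being singular.

We next recall what else is known. Limits with memory were obtained by Ben Arous and Guionnet \cite{BG,Gui} for soft spins, by Grunwald \cite{Gru} for jump dynamics, and by Ben Arous, Dembo and Guionnet \cite{BDG} for spherical models. For diffusions there are now results on universality \cite{DLZ,DG}, on rates \cite{AH}, and on orthogonally invariant disorder \cite{FMWW}. Dandi, Gamarnik, Pernice and Zdeborov\'a \cite{DGPZ} treat block-sequential updates of Ising spins, and also record doubts about the range of validity of \cite{Mac}. These limit theorems take the start to be independent of the disorder. On the sphere, Dembo and Subag \cite{DS} allow particular disorder-dependent starts, for which the conditional law of the disorder is explicit. Ben Arous, Gheissari and Jagannath \cite{BGJ} allow every start, and obtain differential inequalities for two observables. In physics, dynamical replica theory \cite{LCS} closes the spin--field equation by an equipartition hypothesis. To our knowledge, no exact limit valid from every configuration has been proved for these dynamics.

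Our order parameter supplements the fields $G^p=W\sigma^p$ with \emph{iterated fields}, such as $Wf(\sigma,G)$ and $W\tilde f(\sigma,G,Wf(\sigma,G))$. Their joint empirical measure $\hm_t$ is a function of the configuration at time $t$, and the double empirical measure is one of its marginals. Theorem \ref{thm:main} provides a continuous semigroup $\Phi$ on a compact space such that, with overwhelming probability and from every initial configuration,
\[
\hm_{s+t}\approx\Phi_t\hm_s\qquad\text{for all }s\le e^{aN}\text{ and }t\le T.
\]
There is no stopping time, and the connections need not be Gaussian. One of our hypotheses is stronger than in \cite{Mac}: we ask that $c$ have a bounded second derivative. The spin--field marginal of the flow has the jump and diffusion terms found in \cite{Mac}, but its drift is an iterated field. Proposition \ref{prop:nec} shows that this change is necessary. As an application, Corollary \ref{cor:fix} shows that SK Glauber dynamics at any positive temperature stays near the fixed points of $\Phi$ for all but a bounded amount of time, up to an exponential horizon.

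The proof has two main steps. The first concerns one synchronous update from an arbitrary configuration. We split each vector into its conditional mean and its fluctuation. The means carry $o(N^2)$ bits of information about $J$. Marton's transportation inequality \cite{Mar} then yields a nearby copy of $W$ that is independent of them, and the fluctuations cannot tell the two matrices apart. This leads to dynamical TAP equations, of the kind derived by formal expansions in \cite{Bir,RH,BBOR}. The second step is the passage to continuous time. We use a dimension-free gradient estimate in the manner of Bakry and \'Emery \cite{BE} (see \cite{Wang} for a recent use of their criterion for SK at high temperature), followed by a change of measure. Freezing the fields over short intervals and expanding test functions are devices taken from \cite{Mac}. Our state space is close in spirit to action convergence \cite{BS} and to traffic distributions \cite{Male}.

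\emph{Notation}: We write $\cE=\{-1,1\}$, $I_N=\{1,\dots,N\}$ and $x_{<r}=(x_1,\dots,x_{r-1})$. The vector $\alpha[p]$ is $\alpha$ with its $p$th sign reversed. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $|v|_N=N^{-1/2}\|v\|$. Functions act on vectors site by site. The class $\cT_k$ consists of the bounded functions on $\cE^M\times\R^k$ with bounded continuous derivatives up to order three, and $\cT=\bigcup_k\cT_k$. We regard these as functions on $\mathbb X=\cE^M\times\R^{\mathbb N}$. Finally $\langle\mu,\varphi\rangle=\E^\mu[\varphi]$, and $d_W$ is the $1$-Wasserstein distance.

\section{The model and the main result}

We assume that the pairs $(J^{jk},J^{kj})_{j<k}$ and the diagonal entries $J^{jj}$ are independent and centered. For some $\fs\in[-1,1]$ and $\lambda_0>0$,
\begin{equation}\label{eq:J}
\E[(J^{jk})^2]=1,\quad \E[J^{jk}J^{kj}]=\fs\quad(j\ne k),\qquad \sup_{j,k}\E\, e^{\lambda_0(J^{jk})^2}\le2 .
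\end{equation}
Put $W=N^{-1/2}(J^{jk})_{j,k\in I_N}$. By the usual net argument, every sufficiently large $K$ satisfies $\Pb(\|W\|>K)\le e^{-N}$ for large $N$. Fix any such $K\ge2$. The rate $c:\cE\times\R\to\R$ satisfies:
\begin{itemize}
\item $0<c\le c_1$ for a constant $c_1$;
\item $\log c(\pm1,\cdot)$ is Lipschitz;
\item $c(\pm1,\cdot)$ has a bounded continuous second derivative.
\end{itemize}
For an $N\times N$ matrix $A$ and $\sigma\in\cE^{MN}$, let $\Pb_{A,\sigma}$ be the law of the Markov chain $(\sigma_t)$, started at $\sigma$, in which spin $(p,j)$ flips at rate $c(\sigma^{p,j}_t,G^{p,j}_t)$, with $G^p_t=A\sigma^p_t$.

Fix functions $f_r\in\cT_{r-1}$, $r\ge1$, with $f_p(\alpha,x)=\alpha^p$ for $p\le M$. We require that, for every $k$, each compactly supported continuous function on $\cE^M\times\R^k$ is a uniform limit of members of this sequence. Such a sequence exists by separability. The \emph{iterated fields} $X_r\in\R^N$ and the \emph{state} of $(A,\sigma)$ are
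\begin{equation}\label{eq:state}
X_r=Af_r(\sigma,X_{<r}),\qquad \hm(A,\sigma)=N^{-1}\sum_{j\in I_N}\delta_{(\sigma^j,X_1^j,X_2^j,\dots)},
\end{equation}
where $\sigma^j=(\sigma^{p,j})_{p\le M}$. We abbreviate $\hm_t=\hm(A,\sigma_t)$. Write $\mu^{(k)}$ for the marginal of $\mu$ on $(\alpha,x_1,\dots,x_k)$. Since $X_p=G^p$ for $p\le M$, the double empirical measure is $\hm_t^{(M)}$.

Let $\cP$ be the set of probability measures $\mu$ on $\mathbb X$ such that, for all finitely supported $(\lambda_r)$,
\begin{equation}\label{eq:PK}
\Big\|\sum_r\lambda_rx_r\Big\|_{L^2(\mu)}\le K\Big\|\sum_r\lambda_rf_r\Big\|_{L^2(\mu)} .
\end{equation}
It contains $\hm(A,\sigma)$ whenever $\|A\|\le K$. Condition \eqref{eq:PK} bounds the second moment of each coordinate and is preserved by weak limits. Hence $\cP$ is compact, and its weak topology is metrized by
\[
d(\mu,\nu)=\sum_{k\ge1}2^{-k}\min\{1,d_W(\mu^{(k)},\nu^{(k)})\}.
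\]

\begin{theorem}\label{thm:main}
Let $\Phi$ be the semigroup on $\cP$ specified in Section \ref{sec:flow}. It depends on the law of the connections only through $\fs$. For all $T,\epsilon>0$ there is $a>0$ such that, for all large $N$, the following holds for $W$ outside an event of probability at most $e^{-aN^2}$. For every matrix $A$ with $\|A\|\le K$ and $\|A-W\|_F^2\le aN$,
\begin{equation}\label{eq:main}
\max_{\sigma\in\cE^{MN}}\Pb_{A,\sigma}\Big(\sup_{0\le s\le e^{aN}}\ \sup_{0\le t\le T}d\big(\hm_{s+t},\Phi_t\hm_s\big)\ge\epsilon\Big)\le e^{-aN}.
\end{equation}
In particular, \eqref{eq:main} holds for $A=W$ with probability at least $1-2e^{-N}$.
\end{theorem}

The freedom in $A$ covers perturbations of bounded rank and norm, such as a ferromagnetic bias or a planted spike, after enlarging $K$ if necessary.

\subsection{Definition and Existence of the Flow $\Phi_t$}\label{sec:flow}

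Let $\mu\in\cP$. The $f_r$ are dense in $L^2(\mu)$. By \eqref{eq:PK} there is therefore a unique bounded operator $A_\mu$ on $L^2(\mu)$ with $A_\mu f_r=x_r$ for all $r$, and $\|A_\mu\|\le K$. If $\mu=\hm(A,\sigma)$, then evaluation at the sites embeds $L^2(\mu)$ in $(\R^N,|\cdot|_N)$, and $A_\mu$ is the restriction of $A$.

We first define a step $\Psi_\delta$ of length $\delta$. Let $\omega=(\alpha,x)$ have law $\mu$. Given $\omega$, let $\alpha'\in\cE^M$ record the positions at time $\delta$ of $M$ independent two-state chains, where the $p$th starts at $\alpha^p$ and has flip rates $c(\cdot,x_p)$. Let $(\xi_r)$ be a centered Gaussian sequence independent of $(\omega,\alpha')$. For $r=1,2,\dots$ set
\begin{equation}\label{eq:TAP}
\begin{gathered}
u_r=f_r(\alpha',y_{<r}),\qquad m_r=\E[u_r\mid\omega],\qquad v_r=u_r-m_r,\qquad h_r=A_\mu m_r,\\
y_r=h_r+\xi_r+\fs\sum_{l<r}R_{rl}v_l,\qquad R_{rl}=\E\Big[\frac{\partial u_r}{\partial\xi_l}\Big],\qquad \E[\xi_r\xi_l]=Q_{rl}:=\E[v_rv_l].
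\end{gathered}
\end{equation}
This is an explicit recursion, because $u_r$ involves only $\xi_{<r}$. The derivatives are those of the displayed formulas with $m,h,R$ held fixed, so $Q$ may be singular. We let $\Psi_\delta\mu$ be the law of $(\alpha',y_1,y_2,\dots)$.

We next define the generator. For given $k$ write $x=(x_r)_{r\le k}$ and $f=(f_r)_{r\le k}$, and let $Df=(\partial_lf_r)_{r,l}$, a strictly lower triangular matrix. Define constant matrices $\bar R,q$ and functions $B,\Delta_p$ on $\mathbb X$ by
\begin{equation}\label{eq:coef}
\begin{gathered}
B=(I-\fs\bar R\,Df)^{-1},\qquad \bar R=\E^\mu[Df\,B],\qquad \Delta_p=f(\alpha[p],x+\fs\bar R\Delta_p)-f(\alpha,x),\\
q=\E^\mu\Big[(Df\,B)\,q\,(Df\,B)^{\top}+\sum_{p\le M}c(\alpha^p,x_p)\Delta_p\Delta_p^{\top}\Big].
\end{gathered}
\end{equation}
Here $\bar R$ is strictly lower triangular, and the equations determine their solution one row at a time, consistently in $k$. For $\varphi\in\cT_k$ put
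\begin{multline}\label{eq:gen}
\cG_\mu\varphi=\sum_{p\le M}c(\alpha^p,x_p)\big\{\varphi(\alpha[p],x+\fs\bar R\Delta_p)-\varphi-\fs\,D\varphi\,\bar R\Delta_p\big\}\\
+\tfrac12\tr\big(BqB^{\top}D^2\varphi\big)+\sum_{r\le k}\partial_r\varphi\;A_\mu\cG_\mu f_r .
\end{multline}
Since $f_r\in\cT_{r-1}$, this defines $\cG_\mu\varphi\in L^2(\mu)$ by induction on $k$.

\begin{lemma}\label{lem:flow}
(i) Each $\Psi_\delta$ is a continuous map of $\cP$ into itself.

(ii) The limit $\Phi_t\mu=\lim_n\Psi_{t/n}^n\mu$ exists, is jointly continuous in $(t,\mu)$, and satisfies $\Phi_0=\mathrm{id}$ and $\Phi_{s+t}=\Phi_s\Phi_t$. For $\varphi\in\cT$, $t\le T$ and $n\ge t$,
\begin{equation}\label{eq:rate}
\sup_{\mu\in\cP}\big|\langle\Phi_t\mu-\Psi^n_{t/n}\mu,\varphi\rangle\big|\le C_{\varphi,T}\,t\sqrt{t/n}.
\end{equation}

(iii) Let $\mu_t=\Phi_t\mu$ and $\varphi\in\cT$. Then $t\mapsto\langle\mu_t,\varphi\rangle$ is Lipschitz, and its right derivative at every $t\ge0$ is
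\begin{equation}\label{eq:PDE}
\frac{d}{dt}\langle\mu_t,\varphi\rangle=\langle\mu_t,\cG_{\mu_t}\varphi\rangle .
\end{equation}
\end{lemma}

The flow is specified by the product formula in (ii). We do not claim, and do not need, that \eqref{eq:PDE} has no other solution.

\begin{remark}\rm
For a function $\varphi\in\cT_M$ of the spins and fields only, \eqref{eq:gen} becomes
\begin{equation}\label{eq:first}
\cG_\mu\varphi=\sum_{p\le M}\Big\{c(\alpha^p,x_p)\big(\varphi(\alpha[p],x)-\varphi\big)+2L_p\,\partial_p^2\varphi-2A_\mu\big[\alpha^pc(\alpha^p,x_p)\big]\,\partial_p\varphi\Big\},
\end{equation}
where $L_p=\E^\mu[c(\alpha^p,x_p)]$. The PDE of \cite{Mac} has the same first two terms. Its drift is instead a linear function of the spins and fields, with coefficients that involve the inverse of the overlap matrix. We never invert that matrix, which is why no stopping time appears.
\end{remark}

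It was proposed in \cite{Mac} that the glassy phase be studied through fixed points of the flow. The next result justifies this point of view for $\Phi$. Let $\Fix=\{\mu\in\cP:\Phi_t\mu=\mu\text{ for all }t\}$.

\begin{corollary}\label{cor:fix}
Suppose that $\fs=1$, that $J^{jj}=0$, and that $c$ is given by \eqref{eq:glauber}, with any $\beta\ge0$ and $h_0\in\R$. Let $\pi_W$ be the Gibbs measure of the $M$ replicas. For each $\epsilon>0$ there are $a,C>0$ such that, for large $N$, with probability at least $1-2e^{-N}$,
\[
\max_\sigma\E_{W,\sigma}\int_0^{e^{aN}}\mathbf 1\{d(\hm_s,\Fix)\ge\epsilon\}\,ds\le C,\qquad
\pi_W\big(d(\hm(W,\cdot),\Fix)\ge\epsilon\big)\le Ce^{-aN}.
\]
\end{corollary}

Finally, the iterated fields cannot simply be dropped.

\begin{proposition}\label{prop:nec}
Take Gaussian connections and $c(\alpha,g)=1-\alpha\tanh(\beta g)$, with any $\beta>0$. This rate satisfies both our hypotheses and those of \cite{Mac}.

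(i) Let $M=1$ and $\fs=0$, and let $\sigma_0$ be uniform and independent of $W$. For all small $t>0$, the limit of $\hm_t^{(1)}$ differs from the solution of the PDE in \cite{Mac}. Thus \cite[Theorem 2.1]{Mac} does not hold as stated.

(ii) Let $M=2$ and $\fs\in[-1,1]$. There is no family of $d_W$-continuous maps $\Theta_t$ such that, for all $t,\epsilon>0$,
$\max_\sigma\Pb_{W,\sigma}\big(d_W(\hm_t^{(2)},\Theta_t\hm_0^{(2)})\ge\epsilon\big)\to0$ in probability.
\end{proposition}

\subsection{Proof Outline}

Section \ref{sec:org} reduces Theorem \ref{thm:main} and Lemma \ref{lem:flow}(i)--(ii) to three estimates. Two of them compare the dynamics with a chain whose fields are frozen over short intervals. They hold for every matrix of norm at most $K$ and are proved in Section \ref{sec:stoch}. The third identifies one step of the frozen chain with $\Psi_\delta$. It is proved in Section \ref{sec:field}, using a state evolution lemma from the Appendix. Section \ref{sec:taylor} derives \eqref{eq:PDE}. Section \ref{sec:cons} proves Corollary \ref{cor:fix} and Proposition \ref{prop:nec}.

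Constants $C$ may depend on $K,M,c,T$, the test function and finitely many $f_r$. They do not depend on $N$, $A$, $\sigma$ or the step size.

\section{Organization of the Proof of Theorem \ref{thm:main}}\label{sec:org}

Let $\|A\|\le K$, and let $P_t$ be the transition semigroup of the dynamics. Let $\Pi_\delta$ be the kernel obtained by running the spins for time $\delta$ with all fields held at their initial values. Thus $\Pi_\delta(\sigma,\cdot)$ is a product measure. For $\varphi\in\cT$ write $F(\sigma)=\langle\hm(A,\sigma),\varphi\rangle$.

\begin{lemma}\label{lem:freeze}
If $\delta_1+\dots+\delta_n=t\le T$ and $0<\delta_b\le\delta\le1$ for all $b$, then
\[
\|P_tF-F\|_\infty\le Ct,\qquad \|P_tF-\Pi_{\delta_1}\cdots\Pi_{\delta_n}F\|_\infty\le Ct\sqrt\delta .
\]
\end{lemma}

\begin{lemma}\label{lem:conc}
For $\varphi\in\cT$ and $t,\epsilon>0$ there is $a>0$ such that, for large $N$, all $\|A\|\le K$ and all $\sigma$,
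\[
\Pb_{A,\sigma}\big(|F(\sigma_t)-P_tF(\sigma)|\ge\epsilon\big)\le e^{-aN}.
\]
\end{lemma}

The worst-case error of one step is
\[
e_\delta(A)=\max_\sigma\sum_{\sigma'}\Pi_\delta(\sigma,\sigma')\,d\big(\hm(A,\sigma'),\Psi_\delta\hm(A,\sigma)\big).
\]

\begin{lemma}\label{lem:step}
For $\delta,\epsilon>0$ there is $a>0$ such that, for large $N$,
\[
\Pb\big(e_\delta(A)\ge\epsilon\text{ for some }A\text{ with }\|A\|\le K,\ \|A-W\|_F^2\le aN\big)\le e^{-aN^2}.
\]
\end{lemma}

The proofs of these three lemmas use only part (i) of Lemma \ref{lem:flow}, which we prove first.

\subsection{Regularity of $\Psi_\delta$: Proof of Lemma \ref{lem:flow}(i)}\label{sec:reg}

Put $u=\sum\lambda_ru_r$, $m=\sum\lambda_rm_r$, $v=u-m$ and $\lambda_l'=\sum_r\lambda_rR_{rl}$. Then
\[
\sum\lambda_ry_r=A_\mu m+\sum\lambda_r\xi_r+\fs\sum\lambda'_lv_l .
\]
The second term on the right has $L^2$ norm $\|v\|_2$. By Gaussian integration by parts, $\sum\lambda_l'\xi_l$ is the orthogonal projection of $v$ on the span of the $\xi_l$. Hence $\|\sum\lambda'_lv_l\|_2=\|\sum\lambda'_l\xi_l\|_2\le\|v\|_2$. The last two terms are centered given $\omega$, so
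\[
\Big\|\sum\lambda_ry_r\Big\|_2^2\le K^2\|m\|_2^2+4\|v\|_2^2\le K^2\|u\|_2^2 .
\]
This is \eqref{eq:PK} for $\Psi_\delta\mu$.

Now let $\mu_n\to\mu$ in $\cP$, and take $\omega_n\to\omega$ almost surely with these laws. For functions $g_n,g$ write $g_n\rightsquigarrow g$ if $g_n(\omega_n)\to g(\omega)$ in probability. For uniformly bounded $g_n$,
\begin{equation}\label{eq:cont}
g_n\rightsquigarrow g\quad\Longrightarrow\quad A_{\mu_n}g_n\rightsquigarrow A_\mu g .
\end{equation}
Indeed, if $\|g-f_r\|_{L^2(\mu)}<\eta$, then $\|g_n-f_r\|_{L^2(\mu_n)}<\eta$ for large $n$. So $A_{\mu_n}g_n$ and $A_\mu g$ are each within $K\eta$ in $L^2$ of the continuous function $x_r$.

The variable $u_r$ and its $\xi$-derivatives are continuous functions of $\alpha'$, $\xi_{<r}$, $h_{<r}$, $m_{<r}$ and the first $r-1$ rows of $R$. They are bounded, by induction on $r$. The law of $\alpha'$ is continuous in $\omega$, and that of $\xi_{<r}$ is continuous in $Q$. By \eqref{eq:cont} and induction, $m_r$ and $h_r$ converge in the sense $\rightsquigarrow$, and $R$ and $Q$ converge entrywise. Therefore $\Psi_\delta\mu_n\to\Psi_\delta\mu$. The same argument shows that the law of $(\omega,(m_r),(h_r))$ is continuous in $\mu$. \qed

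\subsection{The Limit of Small Steps: Proof of Lemma \ref{lem:flow}(ii)}

Fix step sizes $\delta_1,\dots,\delta_n$. Continuous functions on $\cP$ are uniformly continuous. Replacing one step at a time therefore gives
\begin{equation}\label{eq:iter}
\max_\sigma\big|\Pi_{\delta_1}\cdots\Pi_{\delta_n}F(\sigma)-\langle\Psi_{\delta_n}\cdots\Psi_{\delta_1}\hm(A,\sigma),\varphi\rangle\big|\longrightarrow0\quad\text{as }\max_be_{\delta_b}(A)\to0,
\end{equation}
uniformly in $N$ and in $\|A\|\le K$.

We claim that a dense set of $\mu\in\cP$ has the following property. Given finitely many step sizes, there are $(A_N,\sigma_N)$, along a sequence of $N$, with $\|A_N\|\le K$, with $\hm(A_N,\sigma_N)=\mu$, and with $e_\delta(A_N)\to0$ for each of those step sizes.

To see this, take $\nu\in\cP$. Let $E_l$ be the conditional expectations under $\nu$ on increasing finite $\sigma$-fields that generate the Borel sets and make $\alpha$ measurable. The operators $(1-1/l)E_lA_\nu E_l$ converge strongly to $A_\nu$. The iterated fields that they generate from $\alpha$ therefore converge in $L^2(\nu)$ to the coordinates $x_r$. Each of these operators acts on functions on finitely many atoms of positive mass, and has norm less than $K$. Replace the masses by nearby positive rationals. The fields on the atoms do not change, and the norm stays below $K$. The laws $\mu$ of the spins and iterated fields obtained in this way are dense.

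For such a $\mu$, let $N$ be a multiple of the denominators, and split $I_N$ into blocks proportional to the masses. Let $\mathsf P$ be the orthogonal projection on block-constant vectors. Let $A_0$ and $\sigma_N$ be the operator and the spins, transferred to these vectors. Set
\[
A_N=A_0\mathsf P+(I-\mathsf P)W(I-\mathsf P).
\]
Then $\hm(A_N,\sigma_N)=\mu$. If $\|W\|\le K$, then $\|A_N\|\le K$, and $A_N-W$ has bounded rank and norm. By Lemma \ref{lem:step}, $e_\delta(A_N)\to0$ in probability. Choosing suitable realizations of $W$ proves the claim.

For a partition $\pi$ of $[0,t]$, let $\Psi_\pi$ be the composition of the corresponding steps. Let $\pi$ and $\pi'$ have mesh at most $\delta\le1$. The claim, \eqref{eq:iter} and Lemma \ref{lem:freeze} give
\begin{equation}\label{eq:cauchy}
|\langle\Psi_\pi\mu-\Psi_{\pi'}\mu,\varphi\rangle|\le Ct\sqrt\delta,\qquad|\langle\Psi_\pi\mu-\mu,\varphi\rangle|\le Ct
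\end{equation}
on a dense set, and hence on $\cP$ by continuity. The space $\cP$ is compact and $\cT$ separates its points. So $\Psi_\pi$ converges uniformly, as the mesh tends to zero, to a continuous map $\Phi_t$ that satisfies \eqref{eq:rate}. Concatenating partitions gives the semigroup property. The second bound in \eqref{eq:cauchy} then shows that $t\mapsto\langle\Phi_t\mu,\varphi\rangle$ is Lipschitz uniformly in $\mu$. Joint continuity follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Fix $t,\eta>0$. By compactness, two elements of $\cP$ are within distance $\eta$ once they agree closely enough on a certain finite set of test functions. For each of these functions we compare in turn
\[
F(\sigma_t),\qquad P_tF(\sigma),\qquad \Pi_{t/n}^nF(\sigma),\qquad\langle\Psi^n_{t/n}\hm_0,\varphi\rangle,\qquad\langle\Phi_t\hm_0,\varphi\rangle .
\]
Lemma \ref{lem:conc} controls the first difference. The second and fourth are small for a large fixed $n$, by Lemma \ref{lem:freeze} and \eqref{eq:rate}. For this $n$, the third is controlled by \eqref{eq:iter} and Lemma \ref{lem:step}. So there is $a'>0$ such that, for $W$ outside an event of probability $e^{-a'N^2}$,
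\begin{equation}\label{eq:onetime}
\max_\sigma\Pb_{A,\sigma}\big(d(\hm_t,\Phi_t\hm_0)\ge\eta\big)\le e^{-a'N}\quad\text{whenever }\|A\|\le K,\ \|A-W\|_F^2\le a'N.
\end{equation}

Take a time grid of mesh $\tau\le1$, and apply \eqref{eq:onetime} to the finitely many grid times $t\le T+1$. A given grid interval contains at most $2c_1MN\tau$ flips, except with exponentially small probability. By \eqref{eq:state}, $|X_r(\sigma)-X_r(\sigma')|_N\le C_r|\sigma-\sigma'|_N$. So on such an interval the oscillation of $\hm$ is bounded by a quantity that vanishes with $\tau$, uniformly in $N$ and $A$.

For small $a$, use the Markov property and a union bound over the $O(e^{aN})$ grid points in $[0,e^{aN}+T+1]$. With probability at least $1-e^{-aN}$, all these intervals have few flips, and $d(\hm_{s+t},\Phi_t\hm_s)<\eta$ for all grid times $s\le e^{aN}$ and $t\le T+1$. The flow is uniformly continuous on $[0,T+1]\times\cP$. Hence \eqref{eq:main} follows if $\eta$ and $\tau$ were chosen small enough. \qed

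\section{Stochastic Bounds and a Change of Measure}\label{sec:stoch}

In this section $A$ is any matrix with $\|A\|\le K$. We index spins by $i=(p,l)$ and write $c_i(\sigma)$ for their rates. Put
\[
\nabla_ig(\sigma)=g(\sigma[i])-g(\sigma),\qquad \cL g=\sum_ic_i\nabla_ig,\qquad\Gamma(g)=\sum_i(\nabla_ig)^2 .
\]
For $u:\cE^{MN}\to\R^N$, let $\nabla u$ be the $N\times MN$ matrix with entries $\nabla_iu^j$.

\subsection{Gradient Estimates}

\begin{lemma}\label{lem:jac}
Fix any vectors $z_r\in\R^N$, and define $x_r(\sigma)=z_r+Af_r(\sigma,x_{<r}(\sigma))$. Let $u=\varphi(\sigma,x_{\le k})$, where $\varphi$ and its first two derivatives are bounded. Then $\|\nabla u\|\le C$, uniformly in the $z_r$.
\end{lemma}
\begin{proof}
We use induction on $k$. Since $\nabla x_r=A\nabla[f_r(\sigma,x_{<r})]$, we may assume that $\|\nabla x_r\|\le C$ for $r\le k$. By Taylor's theorem,
\[
\nabla u=\sum_{r\le k}\operatorname{diag}(\partial_r\varphi)\nabla x_r+E,\qquad|E_{ji}|\le C\Big(\mathbf 1\{j=l\}+\sum_{r\le k}(\nabla_ix_r^j)^2\Big)\quad\text{for }i=(p,l).
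\]
Every row and column of $\nabla x_r$ has Euclidean norm at most $C$. So the absolute row and column sums of $E$ are bounded, and hence so is $\|E\|$.
\end{proof}

In particular $\Gamma(F)\le C/N$. Also, the matrix $(\nabla_ic_{i'}\mathbf 1\{i\ne i'\})_{i,i'}$ has norm at most $C$.

\begin{lemma}\label{lem:grad}
For all $g$ and $t$, $\Gamma(P_tg)\le e^{Ct}P_t\Gamma(g)$. Consequently $\Gamma(P_tF)\le C/N$ for $t\le T$.
\end{lemma}
\begin{proof}
Expand $\cL\Gamma(g)-2\sum_i\nabla_ig\,\nabla_i\cL g$ as a sum over pairs $(i,i')$, where $i'$ labels the term of $\cL$. The pair $(i,i)$ contributes $2(c_i(\sigma)+c_i(\sigma[i]))(\nabla_ig)^2\ge0$. A pair with $i\ne i'$ contributes
\[
c_{i'}(\nabla_i\nabla_{i'}g)^2-2\nabla_ig\,\nabla_ic_{i'}\,\big(\nabla_i\nabla_{i'}g+\nabla_{i'}g\big)\ \ge\ -(\nabla_ig)^2\frac{(\nabla_ic_{i'})^2}{c_{i'}}-2\nabla_ig\,\nabla_ic_{i'}\,\nabla_{i'}g .
\]
For distinct $i=(p,l)$ and $i'=(p',j)$, the Lipschitz bound on $\log c$ and $|A_{jl}|\le K$ give $|\nabla_ic_{i'}|\le Cc_{i'}|A_{jl}|\mathbf 1\{p=p'\}$. Hence $\sum_{i'\ne i}(\nabla_ic_{i'})^2/c_{i'}\le C$. The last terms sum to at least $-C\Gamma(g)$, by the norm bound above. The whole expression is therefore at least $-C\Gamma(g)$. This means that $\frac{d}{ds}P_s\Gamma(P_{t-s}g)\ge-CP_s\Gamma(P_{t-s}g)$, and we integrate over $[0,t]$.
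\end{proof}

\subsection{Freezing the Fields: Proof of Lemma \ref{lem:freeze}}

The first bound holds because $|\cL F|\le c_1\sqrt{MN\,\Gamma(F)}\le C$.

Let $0=t_0<\dots<t_n=t$ be the partition, and let $\kappa\in[0,\delta]$. Let $\hat\Pb$ be the law of the process, started at $\sigma$, in which spin $i$ flips during $(t_b,t_{b+1}]$ at rate
\[
\hat c_i(s)=\kappa+c\big(\sigma^i_{s-},G^i_{t_b}\big).
\]
Let $n_b$ be the total number of flips in this interval. Given the past, $n_b$ is dominated by a Poisson variable of mean $(c_1+1)MN\delta$. Throughout the interval,
\begin{equation}\label{eq:fieldinc}
\|G_s-G_{t_b}\|^2\le4K^2n_b .
\end{equation}
So $\sum_i(\hat c_i-c_i)^2$ has conditional mean at most $CN\delta$. Put $g_s=P_{t-s}F$. Dynkin's formula, the Cauchy--Schwarz inequality and Lemma \ref{lem:grad} give
\begin{equation}\label{eq:drift}
\Big|\hat\E\big[g_{t_{b+1}}(\sigma_{t_{b+1}})-g_{t_b}(\sigma_{t_b})\,\big|\,\sigma_{t_b}\big]\Big|
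=\Big|\hat\E\Big[\int_{t_b}^{t_{b+1}}\sum_i(\hat c_i-c_i)\nabla_ig_s\,ds\,\Big|\,\sigma_{t_b}\Big]\Big|\le C(t_{b+1}-t_b)\sqrt\delta .
\end{equation}
Taking $\kappa=0$ and summing over $b$ proves the lemma. \qed

\subsection{Change of Measure: Proof of Lemma \ref{lem:conc}}

Take equal steps $\delta=t/n$, and $\kappa=\delta$. Let $\mathcal A$ be the event in the lemma. We show that under $\hat\Pb$ its exponential cost is of order at least $N\delta\log(1/\delta)$, while the change of measure costs only $O(N\delta)$.

Under $\hat\Pb$ and given $\sigma_{t_b}$, the coordinates of $\sigma_{t_{b+1}}$ are independent. Each has changed with probability at most $\rho=(c_1+1)\delta$, which we take to be less than $1$. Put $\Lambda=\log(1/\rho)$. Let $\chi$ be a Bernoulli variable of mean at most $\rho$, and let $\rho_s$ be its mean after tilting by $e^{s\chi}$. With $\operatorname{Ent}(Y)=\E[Y\log Y]-\E Y\log\E Y$,
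\[
\frac{\operatorname{Ent}(e^{z\chi})}{\E e^{z\chi}}=\int_0^zs\,\rho_s(1-\rho_s)\,ds\le\frac{2z^2}{\Lambda}\qquad(z\in\R).
\]
Indeed, if $|z|\le\Lambda/2$ then $\rho_s\le e^{-\Lambda/2}\le1/\Lambda$. Otherwise the integral is at most $|z|$, because $\rho_s(1-\rho_s)=d\rho_s/ds$.

By tensorization of entropy \cite[Chapter 4]{BLM}, one step satisfies $\operatorname{Ent}(e^{\lambda g})\le2\Lambda^{-1}\lambda^2\|\Gamma(g)\|_\infty\E e^{\lambda g}$ for every $g$. Herbst's argument turns this into $\log\E e^{\lambda(g-\E g)}\le2\Lambda^{-1}\lambda^2\|\Gamma(g)\|_\infty$. Apply this to $g_{t_{b+1}}$ at each of the $n$ steps. By \eqref{eq:drift}, the conditional drifts sum to at most $\epsilon/2$ in absolute value when $\delta$ is small. Chernoff's inequality then gives
\begin{equation}\label{eq:hatconc}
\hat\Pb(\mathcal A)\le2\exp\big(-\epsilon^2N\delta\Lambda/C\big).
\end{equation}

Write $\Pb=\Pb_{A,\sigma}$ and let $Z=d\Pb/d\hat\Pb$ on $[0,t]$. By Girsanov's formula, $\log Z$ is the sum of $\log(c_i/\hat c_i)$ over the flips, minus $\int_0^t\sum_i(c_i-\hat c_i)\,ds$. Hence, for $\gamma\in(0,1)$,
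\[
\E\Big[Z^\gamma\exp\Big(-\int_0^t\sum_ir_\gamma(c_i,\hat c_i)\,ds\Big)\Big]=1,\qquad r_\gamma(x,y)=x\big((x/y)^\gamma-1\big)-\gamma(x-y).
\]
As $\gamma\to0$, $r_\gamma/\gamma$ tends to $\ell(x,y)=x\log(x/y)-x+y$, uniformly on $(0,c_1]\times[\delta,c_1+1]$. Choose $\gamma=\gamma(\delta)$ so that the error is at most $\delta$. For $x,y\in(0,c_1]$,
\[
\ell(x,y+\delta)\le\ell(x,y)+\delta\le\tfrac12c_1\log^2(x/y)+\delta .
\]
Let $\Omega$ be the event that $n_b\le2c_1MN\delta$ for all $b$. On $\Omega$, \eqref{eq:fieldinc} and the Lipschitz bound on $\log c$ give $\int_0^t\sum_ir_\gamma\,ds\le\gamma C_0N\delta$, with $C_0$ independent of $\delta$. By Markov's inequality, $\Pb(\Omega,\ \log Z>(C_0+1)N\delta)\le e^{-\gamma N\delta}$. Therefore
\[
\Pb(\mathcal A)\le\Pb(\Omega^c)+e^{-\gamma N\delta}+e^{(C_0+1)N\delta}\,\hat\Pb(\mathcal A).
\]
Fix $n$ so large that $\epsilon^2\Lambda/C\ge C_0+2$ in \eqref{eq:hatconc}. All three terms are then exponentially small in $N$, the first by the Poisson tail bound. \qed

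\section{Using the Law of the Connections to Estimate One Step}\label{sec:field}

\subsection{Decoupling the Connections from the Configuration}

We use Marton's inequality \cite{Mar}, \cite[Chapter 8]{BLM} in the following form. Let $\gamma$ be a product of $n$ probability measures on Polish spaces, and let $\nu$ have relative entropy $H(\nu|\gamma)<\infty$. Then there is a coupling of $\nu$ and $\gamma$ in which the expected number of differing coordinates is at most $\sqrt{nH(\nu|\gamma)/2}$.

\begin{lemma}\label{lem:dec}
Let $\mathcal B_N$ be events determined by $W$, with $\log\Pb(\mathcal B_N)=-o(N^2)$. Let $D$ be a function of $W$ that takes $e^{o(N^2)}$ values. Suppose that $W$ is sampled from $\Pb(\cdot\mid\mathcal B_N)$. Then there is a matrix $W'$, on an extended space, that has the unconditioned law of $W$, is independent of $D$, and satisfies $\E\|W-W'\|_F^2=o(N)$.
\end{lemma}
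\begin{proof}
The law $\gamma$ of $J$ is a product over at most $N^2$ unordered pairs. For each value $z$, apply Marton's inequality to $\nu_z=\gamma(\cdot\mid\mathcal B_N,D=z)$. The second marginal $J'$ has law $\gamma$ for every $z$, so it is independent of $D$. The average of $H(\nu_z|\gamma)$ over $z$ equals $-\log\Pb(\mathcal B_N)$ plus the Shannon entropy of $D$, which is $o(N^2)$. By Jensen's inequality, the number $n_*$ of entries in which $J$ and $J'$ differ has mean $o(N^2)$.

Put $S_L(J)=\sum_{j,k}(J^{jk})^2\mathbf 1\{|J^{jk}|>L\}$. By \eqref{eq:J} and the Cauchy--Schwarz inequality within each pair, $\log\E^\gamma e^{\lambda_0S_L/4}\le\epsilon_LN^2$, where $\epsilon_L\to0$ as $L\to\infty$. By Jensen's inequality again, both $S_L(J)$ and $S_L(J')$ have mean at most $4\lambda_0^{-1}(\epsilon_LN^2-\log\Pb(\mathcal B_N))$. Finally,
\[
\|J-J'\|_F^2\le4L^2n_*+2S_L(J)+2S_L(J').
\]
Divide by $N^2$, let $N\to\infty$, and then let $L\to\infty$.
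\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}

Suppose that the lemma fails. Then along a subsequence there are $a_N\to0$ for which the event in the lemma, with $a=a_N$, has probability at least $e^{-a_NN^2}$. On this event let $A$ be the lexicographically first point, among those nearest to $W$ in $\|\cdot\|_F$, of the compact set $\{\|A\|\le K,\ e_\delta(A)\ge\epsilon\}$. Let $\sigma$ be the first configuration that attains $e_\delta(A)$.

Cover $\cP$ by $N$ balls of radius $o(1)$, keep the one most likely to contain $\hm(A,\sigma)$, and pass to a further subsequence. We obtain $\mu\in\cP$ and events $\mathcal B_N$, with $\log\Pb(\mathcal B_N)=-o(N^2)$, on which $\hm(A,\sigma)\to\mu$ uniformly. From now on we condition on $\mathcal B_N$, and all limits are in probability. Let $\sigma'$ have law $\Pi_\delta(\sigma,\cdot)$. We will show that, for each $k$,
\begin{equation}\label{eq:goal}
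\hm(A,\sigma')^{(k)}\to(\Psi_\delta\mu)^{(k)} .
\end{equation}
Since $\Psi_\delta$ is continuous and $d\le1$, this contradicts $e_\delta(A)\ge\epsilon$.

\medskip\noindent\emph{Step 1: an iteration with independent connections.}
Apply \eqref{eq:TAP} to the measure $\hm(A,\sigma)$, and regard the resulting functions $m_r,h_r$, $r\le k$, as vectors $m_r^N,h_r^N\in\R^N$. Then $h_r^N=Am_r^N$, and the entries of $m_r^N$ are bounded. Round the entries of $G,m^N,h^N$ to $N^{-1}\mathbb Z$, obtaining $\tilde G,\tilde m,\tilde h$. All entries are $O(\sqrt N)$, so $D=(\sigma,\tilde G,\tilde m,\tilde h)$ takes $e^{O(N\log N)}$ values. Lemma \ref{lem:dec} gives a matrix $W'$, independent of $D$, with $\E\|A-W'\|_F^2=o(N)$.

Generate $\sigma'$ from $(\sigma,G)$ using an array $U$ of independent uniform variables, one for each spin, independent of $(W,W')$. Generate $\tilde\sigma$ from $(\sigma,\tilde G)$ using the same array. The flip probabilities are Lipschitz in the field, so $|\sigma'-\tilde\sigma|_N\to0$. Define
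\begin{equation}\label{eq:aux}
\tilde u_r=f_r(\tilde\sigma,\tilde x_{<r}),\qquad\tilde v_r=\tilde u_r-\tilde m_r,\qquad\tilde x_r=\tilde h_r+W'\tilde v_r .
\end{equation}
Define $\tilde\sigma^*$ and $\tilde v_r^*$ in the same way, with the same $D$ and $W'$, from an independent copy of $U$.

\medskip\noindent\emph{Step 2: its limit.}
The data $(\tilde\sigma^j,\tilde\sigma^{*j},\tilde m^j,\tilde h^j)_{j\in I_N}$ are independent of $W'$. By the last sentence of Section \ref{sec:reg} and the law of large numbers, their empirical measure converges to the law of $(\alpha',\alpha^*,m_{\le k},h_{\le k})$. These are the variables of \eqref{eq:TAP} for $\mu$, together with a copy $\alpha^*$ of $\alpha'$ that is conditionally independent of it given $\omega$.

Apply Lemma \ref{lem:SE} to the $2k$ products $W'\tilde v_1,\dots,W'\tilde v_k,W'\tilde v_1^*,\dots,W'\tilde v_k^*$. For the first $k$ products, the limiting recursion is exactly \eqref{eq:TAP}. Hence
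\begin{equation}\label{eq:auxlim}
N^{-1}\sum_j\delta_{(\tilde\sigma^j,\tilde x^j_{\le k})}\to(\Psi_\delta\mu)^{(k)} .
\end{equation}
For the last $k$ products, the limit is a copy of \eqref{eq:TAP} driven by $\alpha^*$ and by a Gaussian sequence $\xi^*$ independent of $\xi$. To check this, suppose that it holds for indices below $r$. Then $v_r^*$ is the same function of $(\omega,\alpha^*,\xi^*_{<r})$ as $v_r$ is of $(\omega,\alpha',\xi_{<r})$. Its derivatives in $\xi$ vanish. Given $\omega$, it is centered and independent of every $v_l$. So $\E[\xi_r^*\xi_l]=\E[v_r^*v_l]=0$, which continues the induction. In particular $N^{-1}\tilde v_r\cdot\tilde v_r^*\to0$.

Let $\E_U$ denote expectation over $U$ alone, and put $\bar v_r=\E_U\tilde v_r$. The entries of $\tilde v_r$ are bounded, so
\begin{equation}\label{eq:meanzero}
\E|\bar v_r|_N^2=N^{-1}\E[\tilde v_r\cdot\tilde v_r^*]\to0 .
\end{equation}

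\medskip\noindent\emph{Step 3: return to $A$.}
Given $(W,W')$, the spins $\tilde\sigma$ are independent. On the event $\|W'\|\le K$, Lemma \ref{lem:jac} applies to \eqref{eq:aux}, with $z_r=\tilde h_r-W'\tilde m_r$. For a unit vector $e$, the Efron--Stein inequality gives $\operatorname{Var}_U(e\cdot\tilde u_r)\le\|\Gamma(e\cdot\tilde u_r)\|_\infty\le C$. So the covariance matrix of $\tilde v_r$ under $\E_U$ has norm at most $C$. The matrix $A-W'$ does not depend on $U$. On the same event, whose probability tends to one, \eqref{eq:meanzero} therefore yields
\[
\E_U\big|(A-W')\tilde v_r\big|_N^2\le4K^2|\bar v_r|_N^2+CN^{-1}\|A-W'\|_F^2\to0 .
\]
Let $X_r'$ be the iterated fields of $(A,\sigma')$. Then
\[
X_r'-\tilde x_r=A\big(f_r(\sigma',X'_{<r})-f_r(\tilde\sigma,\tilde x_{<r})\big)+(A\tilde m_r-\tilde h_r)+(A-W')\tilde v_r .
\]
The middle term is $O(1/N)$ in $|\cdot|_N$, and $f_r$ is Lipschitz. By induction on $r$, $|X_r'-\tilde x_r|_N\to0$. Together with \eqref{eq:auxlim}, this proves \eqref{eq:goal}. \qed

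\section{Taylor Expansion of Test Functions}\label{sec:taylor}

We now prove Lemma \ref{lem:flow}(iii). The Lipschitz property was shown after \eqref{eq:cauchy}. By the semigroup property and \eqref{eq:rate} with $n=1$, it suffices to prove the following for fixed $\mu$ and $\varphi\in\cT_k$. In \eqref{eq:TAP}, as $\delta\to0$,
\begin{equation}\label{eq:expand}
\delta^{-1}\big(\E[\varphi(\alpha',y)\mid\omega]-\varphi(\alpha,x)\big)\to\cG_\mu\varphi\quad\text{in }L^2(\mu).
\end{equation}
We use induction on $k$. The hypothesis, which is empty for $k=0$, is that for $r,l\le k$
\begin{equation}\label{eq:hyp}
R_{rl}\to\bar R_{rl},\qquad\frac{Q_{rl}}\delta\to q_{rl},\qquad\frac{m_r-f_r}{\delta}\to\cG_\mu f_r\text{ in }L^2(\mu),\qquad|m_r-f_r(\alpha,h_{<r})|\le C\delta .
\end{equation}

Assume \eqref{eq:hyp}, and keep only the first $k$ coordinates of each vector. Applying $A_\mu$ to the third relation gives $(h_r-x_r)/\delta\to A_\mu\cG_\mu f_r$ in $L^2(\mu)$. By dominated convergence, $\delta^{-1}(\varphi(\alpha,h)-\varphi(\alpha,x))$ tends in $L^2(\mu)$ to the last term of \eqref{eq:gen}.

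The vector $\eta=y-h=\xi+\fs Rv$ is centered given $\omega$, and $\|\eta\|\le\|\xi\|+C$. The rest of the left side of \eqref{eq:expand} therefore equals
\begin{equation}\label{eq:rest}
\delta^{-1}\E\big[\varphi(\alpha',h+\eta)-\varphi(\alpha,h)-D\varphi(\alpha,h)\eta\ \big|\ \omega\big].
\end{equation}
Recall that $\xi$ is independent of $(\omega,\alpha')$ and has covariance $O(\delta)$. There are three cases.
\begin{itemize}
\item On $\{\alpha'=\alpha\}$, the fourth relation in \eqref{eq:hyp} gives $v=f(\alpha,h+\eta)-f(\alpha,h)+O(\delta)$. Solving this triangular system row by row gives $\|\eta\|\le C(\|\xi\|+\delta)$. Then, uniformly in $\omega$,
\[
\eta=B^\delta\xi+O(\|\xi\|^2+\delta),\qquad v=Df(\alpha,h)B^\delta\xi+O(\|\xi\|^2+\delta).
\]
Here $B^\delta=(I-\fs R\,Df(\alpha,h))^{-1}$ is bounded and tends to $B$ in probability.
\item The event $\{\alpha'=\alpha[p]\}$ has conditional probability $\delta c(\alpha^p,x_p)+O(\delta^2)$. With this value of $\alpha'$ we have $v=f(\alpha[p],h+\xi+\fs Rv)-m$. Row by row, $v\to\Delta_p$ and $\eta\to\fs\bar R\Delta_p$ in probability.
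\item The remaining values of $\alpha'$ have conditional probability $O(\delta^2)$.
\end{itemize}
By Taylor's theorem, \eqref{eq:rest} is bounded uniformly in $\omega$ and small $\delta$, and it tends in probability to the sum of the jump and diffusion terms in \eqref{eq:gen}. This proves \eqref{eq:expand} for $\varphi\in\cT_k$.

Taking $\varphi=f_{k+1}$ gives the last two relations of \eqref{eq:hyp} for $r=k+1$. The above descriptions of $v$ then extend to $v_{k+1}$. Substituting them in $Q=\E[vv^{\top}]$ and comparing with \eqref{eq:coef} gives the second relation. Finally, differentiating \eqref{eq:TAP} gives $R=\E[Df\,(I-\fs R\,Df)^{-1}]$, with $Df$ evaluated at $(\alpha',y)$. Row $k+1$ of the right side involves only the first $k$ rows of $R$, and $(\alpha',y_{\le k})\to(\alpha,x_{\le k})$ in probability. This gives the first relation and completes the induction. \qed

\section{Fixed Points and the Need for Iterated Fields}\label{sec:cons}

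\subsection{Proof of Corollary \ref{cor:fix}}

The argument rests on the fact that the total entropy production is $O(N)$; compare \cite{LMRRW}. The set $\{\mu:d(\mu,\Fix)\ge\epsilon\}$ is compact. So there are $\eta>0$ and finitely many times $t>0$ such that each of its points satisfies $d(\Phi_{2t}\mu,\mu)>\eta$ for one of these times. Fix one such $t$. By uniform continuity there is $\eta'>0$ such that $d(\Phi_{2t}\hm_s,\hm_s)>\eta$ implies one of the events
\[
\mathcal A_s=\{d(\hm_{s+t},\Phi_t\hm_s)\ge\eta'\},\qquad\mathcal A'_s=\{d(\hm_s,\Phi_t\hm_{s+t})\ge\eta'\}.
\]
Assume that $\|W\|\le K$ and that \eqref{eq:main} holds for $A=W$, with horizon $t$, accuracy $\eta'$ and exponent $2a$. Then $\Pb_{W,\sigma}(\mathcal A_s)\le e^{-2aN}$.

Let $\nu_s$ be the law of $\sigma_s$, and put $H(s)=H(\nu_s|\pi_W)\in[0,CN]$. The pair $(\sigma_s,\sigma_{s+t})$ has law $\nu_s(z)P_t(z,z')$. Compare this with the law $\nu_{s+t}(z')P_t(z',z)$. Under the latter, $\mathcal A_s'$ has probability at most $e^{-2aN}$, because \eqref{eq:main} holds from every starting point $z'$. By reversibility, the relative entropy of the first law with respect to the second is $H(s)-H(s+t)$. The entropy inequality, applied to $aN\mathbf 1_{\mathcal A'_s}$, gives
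\[
aN\,\Pb_{W,\sigma}(\mathcal A_s')\le H(s)-H(s+t)+e^{-aN}.
\]
The integral of the right side over $[0,e^{aN}]$ is at most $tCN+1$. Summing over the finitely many $t$ proves the first bound. Averaging it over $\sigma$ with law $\pi_W$, which is stationary, proves the second. \qed

\subsection{Proof of Proposition \ref{prop:nec}}

Write $\theta(g)=\tanh(\beta g)$, so that $\alpha c(\alpha,g)=\alpha-\theta(g)$. For a standard Gaussian $Z$, put $a_1=\E[Z\theta(Z)]=\E[\theta'(Z)]>0$ and $a_2=\E[\theta(Z)^2]>0$.

\medskip\noindent(i) By Lemma \ref{lem:SE}, $\hm_0$ converges to a measure $\mu_0$. Under $\mu_0$ the spin is uniform, and $(x_r)$ is an independent centered Gaussian sequence with $\E[x_rx_l]=\E[f_rf_l]$. By Theorem \ref{thm:main}, $\hm_t\to\Phi_t\mu_0$. We will bound $\langle\Phi_t\mu_0,\alpha x_1\rangle$ from above.

Let $\delta=t/n$. Iterating \eqref{eq:TAP} with fresh Gaussian sequences $\xi^{(b)}$ and independent flip variables produces a Markov chain $\omega_b=(\alpha_b,x^{(b)})$, with laws $\mu_b=\Psi_\delta^b\mu_0$. Since $\fs=0$, linearity and density give, for $u\in L^2(\mu_{b+1})$,
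\[
(A_{\mu_{b+1}}u)(\omega_{b+1})=(A_{\mu_b}\bar u)(\omega_b)+\xi(u),\qquad\bar u(\omega_b)=\E[u(\omega_{b+1})\mid\omega_b].
\]
Here $\xi(u)$ lies in the closed span of $\xi^{(b+1)}$ and has variance $\E[(u-\bar u)^2]$. By induction, each $A_{\mu_b}$ is an isometry into the Gaussian space spanned by $x^{(0)},\xi^{(1)},\dots,\xi^{(b)}$. So the fields $G_b=x_1^{(b)}$ are jointly Gaussian with unit variance, and iterating the display gives $C_{nb}:=\E[G_nG_b]=\E[\alpha_n\alpha_b]$.

Given all the Gaussian variables, $\alpha_0$ is uniform. The conditional mean of $\alpha_{b+1}$, given also the earlier spins, is $\rho\alpha_b+(1-\rho)\theta(G_b)$, where now $\rho=e^{-2\delta}$. By the Cauchy--Schwarz inequality, $\E[\theta(G_l)\alpha_b]\le a_2(1-\rho^b)$ for every $l$. It follows that
\[
C_{nb}\le\rho^{n-b}+a_2(1-\rho^{n-b})(1-\rho^b),\qquad\E[\alpha_nG_n]=a_1(1-\rho)\sum_{b<n}\rho^{n-1-b}C_{nb}.
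\]
The moment $\langle\mu,\alpha x_1\rangle$ is continuous on $\cP$. Letting $n\to\infty$, we obtain
\begin{equation}\label{eq:true}
\langle\Phi_t\mu_0,\alpha x_1\rangle\le2a_1\int_0^te^{-2(t-s)}\big\{e^{-2(t-s)}+4a_2s(t-s)\big\}ds\le\frac{a_1}2(1-e^{-4t})+\frac43a_1a_2t^3 .
\end{equation}

For $M=1$ the overlap matrix equals $1$, so the stopping time in \cite{Mac} equals $T$. For $\fs=0$, the PDE there is the forward equation of a process whose spin flips at rate $c(\alpha,x)$ and whose field solves
\[
dx=-2L_tx\,dt+2\sqrt{L_t}\,dw_t,\qquad L_t=1-\E[\alpha_t\theta(x_t)],
\]
with $w$ a Brownian motion. The coefficient $L_t$ is a $d_W$-Lipschitz function of the law, and it stays away from zero because $\E|x_t|$ stays bounded. A synchronous coupling and Gronwall's inequality show that the solution is continuous in the initial law. We may therefore start it from $\mu_0^{(1)}$. Then $x_t$ remains standard Gaussian, and $1-L_t=2a_2t+o(t)$. The moment $\upsilon=\E[\alpha_tx_t]$ solves $\upsilon'=2a_1-4\upsilon+2(1-L_t)\upsilon$, with $\upsilon(0)=0$. Hence
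\[
\upsilon(t)=\frac{a_1}2(1-e^{-4t})+\frac83a_1a_2t^3+o(t^3),
\]
which exceeds \eqref{eq:true} for small $t>0$.

\medskip\noindent(ii) Let $\sigma^1$ be uniform and independent of $W$, and define
\[
G^1=W\sigma^1,\qquad\zeta=W\theta(G^1)-\fs a_1\sigma^1,\qquad\sigma^2=\sigma^1\operatorname{sgn}(\zeta),\qquad G^2=W\sigma^2,
\]
with $\operatorname{sgn}(0)=1$. Apply Lemma \ref{lem:SE} to these three products, with the sign replaced by a smooth odd approximation. Then $R_{21}=a_1$, $R_{31}=R_{32}=0$, and $Q$ is diagonal. The approximation can be removed, because $\|W\|\le K$ with high probability and the limit law of $\zeta$ has no atom. So the empirical law of $(\sigma^1,G^1,\zeta,G^2)$ tends to that of four independent variables: a uniform sign, and centered Gaussians of variances $1,a_2,1$. In particular, the two configurations $(\sigma^1,\pm\sigma^2)$ have the same limiting double empirical measure.

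Suppose that $\Theta$ exists. Choose a subsequence and a realization along which the above limit holds, as do the assumed limit and the conclusion of Theorem \ref{thm:main} for all rational $t,\epsilon$. Pass to a further subsequence along which the states of the two configurations converge, say to $\mu^\pm$. Then $(\Phi_t\mu^+)^{(2)}=(\Phi_t\mu^-)^{(2)}$ for all rational $t$.

Take $\varphi=\alpha^1\alpha^2\theta(x_1)$ in \eqref{eq:first}. The terms that involve only $(\alpha,x_1,x_2)$ are odd under $(\alpha^2,x_2)\mapsto(-\alpha^2,-x_2)$, so they have mean zero. By \eqref{eq:cont}, $A_{\mu^\pm}[\theta(x_1)]$ is the limit of $W\theta(G^1)=\zeta+\fs a_1\sigma^1$, jointly with the spins and fields. Therefore
\[
\frac d{dt}\langle\Phi_t\mu^\pm,\varphi\rangle\Big|_{t=0}=2\,\E^{\mu^\pm}\big[\alpha^1\alpha^2\theta'(x_1)A_{\mu^\pm}[\theta(x_1)]\big]=\pm2a_1\sqrt{a_2}\,\E|Z| .
\]
The two derivatives differ, which is a contradiction. \qed

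\section{Appendix: State Evolution with Independent Data}

Results of the following kind go back to Bolthausen \cite{Bol} and to Bayati and Montanari \cite{BM}; see \cite{CL} for universality. We need partial symmetry and possibly singular covariances, so we include a proof. It uses the cavity, or leave-one-out, method; compare \cite{BHX,DGPZ2}.

\begin{lemma}\label{lem:SE}
Let $w^1,\dots,w^N$ take values in a closed subset of a Euclidean space and be independent of $W$. Suppose that their empirical measure converges in probability to the law of $w$. Let $g_r(w,x_{<r})$ be bounded and continuous, together with its first two derivatives in $x$. Put $v_r^j=g_r(w^j,x^j_{<r})$ and $x_r=Wv_r$. Then, for each $k$, the empirical measure of $(w^j,x^j_{\le k})$ converges in probability to the law of $(w,Y_{\le k}(w,\xi))$. Here $\xi$ is a centered Gaussian sequence independent of $w$, and
\[
V_r=g_r(w,Y_{<r}),\qquad Y_r=\xi_r+\fs\sum_{l<r}R_{rl}V_l,\qquad R_{rl}=\E\Big[\frac{\partial V_r}{\partial\xi_l}\Big],\qquad\E[\xi_r\xi_l]=Q_{rl}:=\E[V_rV_l].
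\]
\end{lemma}

\begin{proof}
By conditioning and passing to subsequences, we may take the $w^j$ to be deterministic. Consider also the perturbed iteration $x_r=Wv_r+\vartheta_r$, and let $S_{rl}$ be the $N\times N$ matrix $\partial v_r/\partial\vartheta_l$ at $\vartheta=0$. It is a fixed polynomial in $W$ and in the diagonal matrices of first derivatives of $g_1,\dots,g_r$. Its norm is thus bounded when $\|W\|\le K$. Consider the statement that, in probability,
\begin{equation}\label{eq:SEhyp}
N^{-1}v_r\cdot v_l\to Q_{rl},\qquad N^{-1}\tr S_{rl}\to R_{rl}\qquad(l\le r\le k).
\end{equation}
It is clear for $k=1$. We show that it implies both the conclusion for $k$ and \eqref{eq:SEhyp} for $k+1$.

Choose a uniformly random pair $\mathcal I$ of distinct sites. Perturb the iteration at these sites only, by fixed amounts. Use a superscript $\circ$ for the unperturbed iteration with the sites in $\mathcal I$ deleted. For $i\in\mathcal I$, let $W_{i\cdot}$ and $W_{\cdot i}$ be the row and column restricted to $\mathcal I^c$. They are independent of the $\circ$ iteration.

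On $\mathcal I^c$, the full iteration is the $\circ$ iteration perturbed by the vectors $\sum_{i\in\mathcal I}W_{\cdot i}v_l^i$, which have norm $O_P(1)$. So $\|x_r-x_r^\circ\|=O_P(1)$ on $\mathcal I^c$. After padding with zeros, $\|S_{rl}-S_{rl}^\circ\|_F=O_P(1)$. Hence \eqref{eq:SEhyp} also holds for the $\circ$ iteration.

We claim that on $\mathcal I^c$, in Euclidean norm,
\begin{equation}\label{eq:lin}
v_r=v_r^\circ+\sum_{l<r}\sum_{i\in\mathcal I}S^\circ_{rl}W_{\cdot i}\,v_l^i+o_P(1).
\end{equation}
Let $\lambda_l$ be the first-order change in $x_l^\circ$ under this perturbation. It is a combination, with bounded coefficients, of finitely many vectors $HW_{\cdot i}$, where $H$ depends only on the $\circ$ iteration and $\|H\|=O_P(1)$. Since $\E[\|HW_{\cdot i}\|_{\ell^4}^4\mid H]\le C\|H\|^4/N$, we have $\|\lambda_l\|_{\ell^4}\to0$. By Taylor's theorem, the error in \eqref{eq:lin} is at most
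\[
C\sum_{l<r}\big(\|x_l-x_l^\circ-\lambda_l\|+\|\lambda_l\|_{\ell^4}^2\big).
\]
Moreover $x_l-x_l^\circ-\lambda_l$ is $W^\circ$ times the error in \eqref{eq:lin} at index $l$. So \eqref{eq:lin} follows by induction on $r$.

For $i,j\in\mathcal I$, and given the $\circ$ iteration, $W_{j\cdot}S^\circ_{rl}W_{\cdot i}$ has mean $\fs\mathbf 1\{i=j\}N^{-1}\tr S_{rl}^\circ$ and variance at most $C\|S^\circ_{rl}\|^2/N$. Multiplying \eqref{eq:lin} by $W_{j\cdot}$ gives, for $r\le k$,
\[
x_r^j=\vartheta_r^j+\zeta_r^j+\fs\sum_{l<r}R_{rl}v_l^j+o_P(1),\qquad\zeta_r^j=W_{j\cdot}v_r^\circ .
\]
By induction on $r$, $x_r^j=Y_r(w^j,\zeta^j+\vartheta^j)+o_P(1)$. It follows that $v_{k+1}^j=V_{k+1}(w^j,\zeta^j+\vartheta^j)+o_P(1)$ for each fixed $\vartheta$. On $\|W\|\le K$, both $v_{k+1}^j$ and $V_{k+1}$ have uniformly bounded second derivatives in $\vartheta^j$. (For the first, use that the entrywise product of two vectors has norm at most the product of their norms.) Taking difference quotients, we get
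\[
(S_{k+1,l})_{jj}=\frac{\partial V_{k+1}}{\partial\xi_l}(w^j,\zeta^j)+o_P(1).
\]

The entries of $v_r^\circ$ are bounded. By Lindeberg's theorem, applied given $\mathcal I$ and the $\circ$ iteration, the two vectors $(w^j,\zeta^j_{\le k})$, $j\in\mathcal I$, converge in law to independent copies of $(w,\xi_{\le k})$. So, at $\vartheta=0$, the values of $(w^j,x_{\le k}^j,((S_{k+1,l})_{jj})_l)$ at two random sites are asymptotically independent, with the limits just identified. Computing first and second moments shows that their empirical measure converges in probability. This gives the conclusion for $k$. Since the $v_r^j$ are bounded, and the $(S_{k+1,l})_{jj}$ are bounded on $\|W\|\le K$, it also gives \eqref{eq:SEhyp} for $k+1$.
\end{proof}

\end{document}
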